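# A Short Proof of Solution Existence and Value Convergence for Regularized Risk-Averse Toll Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse second-best toll pricing (SBTP) chooses tolls against the worst user equilibrium (UE) they can induce, and may have no optimal toll. Ban, Lu, Ferris and Liu showed that an optimal toll exists once exact equilibria are replaced by flows with equilibrium gap strictly below a tolerance. They also showed that the optimal value converges to the original one as the tolerance vanishes. We give a shorter proof of both statements under their assumptions: compact sets of flows and tolls, and continuous travel times and objective. The proof rests on one scalar function, the "margin" of a toll. Comparing the margin with the tolerance describes the regularized problem, and comparing it with zero describes the original problem. No continuity theory of set-valued maps and no subsequences are needed. The margin also gives an exact formula for the optimal values, which we evaluate on a small example.

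## 1 Introduction

In Second-Best Toll Pricing (SBTP), a designer sets tolls on some links of a network and motorists respond with a user equilibrium (UE). When the UE is not unique, a risk-averse designer judges each toll by its worst equilibrium. Ban, Lu, Ferris and Liu [1] formulated this as a "min-max" problem whose lower level is a variational inequality (VI). The minimum need not be attained, so they regularized the lower level by admitting approximate equilibria. Their main theoretical result has two parts. For compact feasible sets and continuous data, the regularized problem has a solution [1, Theorem 4], and its optimal value converges to that of the original problem [1, Theorem 5]. This paper gives a simpler proof of both parts.

Such regularizations have a long history in weak Stackelberg games, also called pessimistic bilevel problems. They were developed by Loridan and Morgan [2, 3] and by Lignola and Morgan [4], who later treated quasi-variational inequality constraints [5]; see [6] for a survey. Strict tolerances were also used by Wiesemann et al. [7], and for finite games by Gan et al. [8].

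The proofs we know treat existence and convergence separately. For existence, one usually shows that the approximate solution map is lower semicontinuous, transfers this property to the worst-case objective by a theorem on marginal functions, and then minimizes. This is the route of [1] and of the lecture notes [9, Theorem 2.3.4]. For convergence, one selects nearly worst responses along a sequence of tolerances, extracts a convergent subsequence, and shows that its limit is an exact response. This is done in [1] and, for a related relaxation, in the recent work of Parra and Salas [10, Lemma 5.1 and Theorem 5.2].

We replace both constructions by one function, the margin, which does not depend on the tolerance. Unwinding its definition gives Lemma 1 below, and each theorem follows in a few lines. The only facts used about compact sets are that a continuous function attains its extrema on them, and that a nested family of nonempty compact sets has a common point.

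The ingredients of the margin are not new. The gap function is due to Auslender [11]; see also Hearn [12]. The maximum of a constraint function and an objective measured from a target level is the "improvement function" associated with Huard's method of centres [13]. Tsoukalas, Rustem and Pistikopoulos [14] used minimax and min-max-min problems to test whether a target value is achievable in coupled minimax and bilevel programs. That a strict tolerance imposes a closed condition on the leader underlies the existence results in [3, 7]. Our contribution is to observe that, after shifting the target by the tolerance, one such function describes the original problem and all its regularizations at once, and to base the whole proof on this.

The rest of the paper proceeds as follows. Section 2 states the models. Section 3 defines the margin, proves the two theorems, and derives a formula for the optimal values. Section 4 works through a two-link example, and Section 5 concludes.

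## 2 Risk-Averse SBTP

### 2.1 VI-Based UE Model

Consider a network with link set $A$. Let $K\subset\mathbb{R}^{|A|}$ be the set of feasible link flows and $K_y\subset\mathbb{R}^{|A|}$ the set of admissible tolls. Denote by $t(x)$ the vector of link travel times, by $\theta>0$ the value of time, and by $f(y,x)$ the designer's real-valued objective. We make the following assumption throughout.

**Assumption 1** *The sets $K$ and $K_y$ are nonempty and compact, $t$ is continuous on $K$, and $f$ is continuous on $K_y\times K$.*

These are the hypotheses of [1, Theorems 4 and 5]. We do not need $t$ to be monotone or $K$ to be convex.

Write $c(x,y)=t(x)+y/\theta$ for the generalized link cost. The UE set under toll $y$ is

$$S(y)=\{x\in K:\ c(x,y)^T(x'-x)\ge 0,\ \forall x'\in K\}. \tag{1}$$

For $\epsilon>0$, the regularized UE set is

$$S^\epsilon(y)=\{x\in K:\ c(x,y)^T(x'-x)>-\epsilon,\ \forall x'\in K\}. \tag{2}$$

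Both sets can be expressed through the gap function

$$g(y,x)=\max_{x'\in K}\ c(x,y)^T(x-x'). \tag{3}$$

The maximum is attained, and the choice $x'=x$ shows that $g\ge0$. Hence

$$S(y)=\{x\in K: g(y,x)=0\},\qquad S^\epsilon(y)=\{x\in K: g(y,x)<\epsilon\}. \tag{4}$$

The function $g$ is continuous. Indeed, with $c=c(x,y)$ and $\bar c=c(\bar x,\bar y)$,

$$|g(y,x)-g(\bar y,\bar x)|\le |c^Tx-\bar c^T\bar x|+\|c-\bar c\|\max_{x'\in K}\|x'\|.$$

### 2.2 The Risk-Averse Model and Its Regularization

Define the worst-case objectives

$$\Phi(y)=\sup_{x\in S(y)}f(y,x),\qquad \Phi^\epsilon(y)=\sup_{x\in S^\epsilon(y)}f(y,x). \tag{5}$$

The risk-averse model and its regularization are

$$RASBTP\qquad v=\inf_{y\in K_y}\Phi(y), \tag{6}$$

$$RASBTP(\epsilon)\qquad \varphi(\epsilon)=\inf_{y\in K_y}\Phi^\epsilon(y). \tag{7}$$

Since $f$ is bounded, $v$ and $\varphi(\epsilon)$ are less than $+\infty$. In traffic applications the UE sets are nonempty and both values are finite. With the convention $\sup\emptyset=-\infty$, the proofs below cover empty sets as well.

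Two points of notation differ from [1]. First, equation (13) there has $x'-y$ where (2) has $x'-x$. This is a misprint, since the inclusion $S(y)\subset S^\epsilon(y)$ used in [1] requires (2). Second, we write "sup" and "inf" for extrema that need not be attained. Section 4 illustrates both points.

## 3 Solution Existence and Convergence

### 3.1 The Margin of a Toll

For a toll $y\in K_y$ and a target level $s\in\mathbb{R}$, define the *margin*

$$D(y,s)=\min_{x\in K}\ \max\{\,g(y,x),\ s-f(y,x)\,\}. \tag{8}$$

The minimum is attained because the function being minimized is continuous and $K$ is compact. A large margin means that every flow either has a large equilibrium gap or has an objective value well below the target.

**Lemma 1** *Under Assumption 1, the following hold for all $y\in K_y$, $s\in\mathbb{R}$ and $\epsilon>0$.*

*(a) $\Phi^\epsilon(y)\le s-\epsilon$ if and only if $D(y,s)\ge\epsilon$.*

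*(b) If $\Phi(y)<s$, then $D(y,s)>0$.*

**Proof.** By (4) and (8), both sides of (a) say that every $x\in K$ satisfies $g(y,x)\ge\epsilon$ or $s-f(y,x)\ge\epsilon$. For (b), let $x$ attain the minimum in (8). Either $g(y,x)>0$, or $x\in S(y)$ and so $s-f(y,x)>0$. □

### 3.2 The Main Theorems

The first theorem is [1, Theorem 4].

**Theorem 1** *Under Assumption 1, for each $\epsilon>0$ there is a toll $y^*\in K_y$ with $\Phi^\epsilon(y^*)=\varphi(\epsilon)$.*

**Proof.** For $s>\varphi(\epsilon)+\epsilon$, the sets

$$Y_s=\{y\in K_y:\ \Phi^\epsilon(y)\le s-\epsilon\}$$

are nonempty and nested. By Lemma 1(a), $Y_s=\{y\in K_y: D(y,s)\ge\epsilon\}$. This set is closed, because $D(\cdot,s)$ is a pointwise minimum of continuous functions. As $K_y$ is compact, the sets $Y_s$ have a common point $y^*$, and $\Phi^\epsilon(y^*)\le\varphi(\epsilon)$. □

The second theorem is [1, Theorem 5].

**Theorem 2** *Under Assumption 1, $\lim_{\epsilon\to0^+}\varphi(\epsilon)=v$.*

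**Proof.** Given $s>v$, choose a toll $y$ with $\Phi(y)<s$. Then $D(y,s)>0$ by Lemma 1(b). The inclusion $S(\cdot)\subset S^\epsilon(\cdot)$ and Lemma 1(a) give

$$v\le\varphi(\epsilon)\le\Phi^\epsilon(y)<s\qquad\text{whenever }0<\epsilon\le D(y,s).$$

Since $s>v$ was arbitrary, the limit is $v$. □

This completes the proof of the result of [1]. The argument also names a tolerance that suffices to meet the target $s$, namely $D(y,s)$. The remaining material is not needed for either theorem.

### 3.3 A Formula for the Optimal Values

The function minimized in (8) is uniformly continuous on $K_y\times K$, so $D(\cdot,s)$ is continuous. We may therefore define the best margin

$$M(s)=\max_{y\in K_y}D(y,s). \tag{9}$$

This nondecreasing function of one variable determines all the optimal values.

**Corollary 1** *Under Assumption 1, for all $s\in\mathbb{R}$ and $\epsilon>0$,*

$$\varphi(\epsilon)+\epsilon\le s\iff M(s)\ge\epsilon,\qquad\qquad v<s\iff M(s)>0. \tag{10}$$

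*In particular, $\varphi(\epsilon)=\inf\{s:M(s)\ge\epsilon\}-\epsilon$ and $v=\inf\{s:M(s)>0\}$.*

**Proof.** The extrema in (7) and (9) are attained, so the first equivalence follows from Lemma 1(a). If $v<s$, then $M(s)>0$ by Lemma 1(b). Conversely, if $M(s)>0$, the first equivalence with $\epsilon=M(s)$ gives $v\le\varphi(\epsilon)<s$. □

## 4 An Illustrative Example

The following is a toll version of a standard example of nonattainment; compare [9, Example 1.2.2].[^1] Two parallel links carry one unit of demand. Both have constant travel time 1, and $\theta=1$. Only link 2 is tolled. We write the flow as $(1-z,z)$ and the toll vector as $(0,y)$, with $y,z\in[0,1]$. The designer dislikes both the toll and traffic on link 2, so that

$$f=y+z,\qquad g=yz. \tag{11}$$

When $y=0$ every flow is a UE, and $\Phi(0)=1$. When $y>0$ the only UE is $z=0$, and $\Phi(y)=y$. Thus $v=0$, and no toll attains this value.

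We now compute the margin. For $s\le1$ and $y\ge s$, the choice $z=0$ gives $D(y,s)=0$. For $0\le y\le s\le 1$, the two terms $yz$ and $s-y-z$ in (8) cross at $z=(s-y)/(1+y)$. Hence

$$D(y,s)=\frac{y(s-y)}{1+y}=s+2-(1+y)-\frac{1+s}{1+y}.$$

This is largest at $y=\sqrt{1+s}-1$. Therefore $M(s)=0$ for $s\le0$, and

$$M(s)=\left(\sqrt{1+s}-1\right)^2,\qquad 0\le s\le1. \tag{12}$$

For $0<\epsilon\le(\sqrt2-1)^2$, the least $s$ with $M(s)\ge\epsilon$ is $\epsilon+2\sqrt\epsilon$. Corollary 1 and Lemma 1(a) then give

$$\varphi(\epsilon)=2\sqrt\epsilon,\qquad y^*=\sqrt\epsilon. \tag{13}$$

The example also explains the two points of notation in Section 2.2. At $y^*$ the regularized UE set is $0\le z<\sqrt\epsilon$, so the inner supremum in (5) is not attained. If (2) were read with $x'-y$, the set would be empty at $y=1$ for every $\epsilon\le1$, although a UE exists there.

Finally, Assumption 1 alone implies no rate of convergence. Replace the objective by $y+\omega(z)$, where $\omega$ is any continuous nondecreasing function with $\omega(0)=0$. We still have $v=0$. For $\epsilon\le1$, every $z\in[0,\epsilon)$ lies in the regularized UE set of every toll, so $\varphi(\epsilon)\ge\omega(\epsilon)$.

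[^1]: We do not use the example in Appendix C of [1]. Its worst-case objective fails to be lower semicontinuous, as stated there, but its optimal value $3d$ is attained at the toll $(0,1)$.

## 5 Conclusion

We reproved the existence and convergence theorems of [1] for regularized risk-averse SBTP, with compact feasible sets and continuous data. Both follow from the margin (8). The tolls with margin at least $\epsilon$ form a closed set, which gives existence. A toll that strictly meets a target at every exact UE has a positive margin, which gives convergence. Two issues remain for further study:

(a) By Corollary 1, a finite value $\varphi(\epsilon)$ can be located by bisection on $s$, in the manner of [14], without describing $S^\epsilon(y)$. However, evaluating $M(s)$ is in general a nonconvex max-min problem, and we make no claim that it can be done efficiently.

(b) The rate in Theorem 2 is determined by the growth of $M$ just above $v$. It would be useful to estimate this growth for particular classes of networks, such as those with monotone affine travel times.

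## References

[1] X. Ban, S. Lu, M. Ferris, and H. Liu. Risk-averse second-best toll pricing. In *Transportation and Traffic Theory 2009: Golden Jubilee*. Springer, 2009. Theorem and equation numbers refer to the manuscript version.

[2] P. Loridan and J. Morgan. ε-regularized two-level optimization problems: Approximation and existence results. In *Optimization*, Lecture Notes in Mathematics 1405, pages 99–113. Springer, 1989.

[3] P. Loridan and J. Morgan. On strict ε-solutions for a two-level optimization problem. In *Operations Research Proceedings 1990*. Springer, 1992.

[4] M.B. Lignola and J. Morgan. Topological existence and stability for Stackelberg problems. *Journal of Optimization Theory and Applications*, 84(1):145–169, 1995.

[5] M.B. Lignola and J. Morgan. Approximating security values of MinSup problems with quasi-variational inequality constraints. CSEF Working Paper 321, 2012, revised 2014.

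[6] F. Caruso, M.B. Lignola, and J. Morgan. Regularization and approximation methods in Stackelberg games and bilevel optimization. In *Bilevel Optimization: Advances and Next Challenges*, pages 77–138. Springer, 2020.

[7] W. Wiesemann, A. Tsoukalas, P.-M. Kleniati, and B. Rustem. Pessimistic bilevel optimization. *SIAM Journal on Optimization*, 23(1):353–380, 2013.

[8] J. Gan, M. Han, J. Wu, and H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.

[9] D. Salas. Introduction to bilevel optimization: A perspective from variational analysis. arXiv:2511.05793, 2025.

[10] J. Parra and D. Salas. Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming. arXiv:2611.27717, 2026.

[11] A. Auslender. *Optimisation: Méthodes Numériques*. Masson, 1976.

[12] D.W. Hearn. The gap function of a convex program. *Operations Research Letters*, 1(2):67–71, 1982.

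[13] P. Huard. Resolution of mathematical programming with nonlinear constraints by the method of centres. In J. Abadie, editor, *Nonlinear Programming*. North-Holland, 1967.

[14] A. Tsoukalas, B. Rustem, and E.N. Pistikopoulos. A global optimization algorithm for generalized semi-infinite, continuous minimax with coupled constraints and bi-level problems. *Journal of Global Optimization*, 44:235–253, 2009.
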